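\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bth}{\bm{\theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Outlier Identification in Greedy Kernel Regression:\\
A Short Proof via the Normal Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kernel regression from observations of which a few are grossly wrong. The
Kernel Greedy Algorithm for Robust Denoising (KGARD) of Papageorgiou, Bouboulis and
Theodoridis repeatedly fits a ridge model and marks the sample with the largest
residual as an outlier. Their main theorem says that, under a bound on the largest
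singular value of the regression matrix, all true outliers are marked before any other
sample. We give a short proof of this theorem. A single inner product of the normal
equations with the estimation error bounds the residual at every iteration. No
singular value decomposition, matrix inverse or explicit formula for the residual is
needed. The same estimate improves the constant in the condition, gives a range of
correct stopping thresholds, and extends to inlier noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In non-linear regression, a function $f$ is to be learned from noisy samples
$y_i\approx f(\bm{x}_i)$, $i=1,\dots,N$. Kernel Ridge Regression does this by
minimizing a sum of squared errors plus a quadratic penalty. Since the errors are
squared, a few outliers can spoil the whole estimate. One remedy is to collect the
outliers in an unknown sparse vector and to estimate this vector together with $f$.

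This has been done by $\ell_1$ regularization \cite{mateos}, by sparse Bayesian
learning \cite{mitra}, and by greedy selection. The greedy method, KGARD, is due to
Papageorgiou, Bouboulis and Theodoridis \cite{kgard} (see also \cite{thesis}) and is
modeled on Orthogonal Matching Pursuit (OMP) \cite{pati,tropp}. Theorem~1 of
\cite{kgard} gives a condition under which it finds all the outliers first. The proof
there derives a closed form for the residual after $k$ selections and then estimates
each of its terms.

The present paper proves the same theorem without solving for the residual. We show
directly that, on the samples not yet selected, the residual differs from the outlier
vector by less than half the smallest outlier magnitude. This holds regardless of which
samples were selected earlier, so one argument serves for all iterations.

Section~\ref{sec:prelim} recalls the kernel expansion, and Section~\ref{sec:problem}
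sets up the model and reviews earlier work. Section~\ref{sec:kgard} describes the
algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl}
concludes. The complete proof of the main theorem is Appendix~A. Appendix~B treats
inlier noise and is not needed for the main theorem.

\textbf{Notation}: Sets are written in calligraphic capitals, matrices in bold capitals
and column vectors in bold lowercase. A hat marks an estimate. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm,
$\|\cdot\|_\infty$ for the maximum norm, $\supp(\cdot)$ for the support of a vector,
and $\bm{1}$ for the all-ones vector.

\section{Preliminaries}
\label{sec:prelim}

Let $\kappa$ be a real kernel and $\bm{K}$ the $N\times N$ matrix with entries
$\kappa(\bm{x}_i,\bm{x}_j)$. The values of
$f=\sum_{j=1}^N\alpha_j\kappa(\cdot,\bm{x}_j)+c$ at the training points form the vector
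$\bm{X}\bth$, where
\[
\bm{X}=[\bm{K}\ \ \bm{1}],\qquad \bth=(\alpha_1,\dots,\alpha_N,c)^T .
\]
The matrix $\bm{X}$ is called $\bm{X}_{(0)}$ in \cite{kgard}. We denote its largest
singular value, that is, its operator norm, by $\sigma$. The only property of $\bm{X}$
that we use is that $\|\bm{X}\bm{d}\|\le\sigma\|\bm{d}\|$ for every $\bm{d}$.

\section{Problem Formulation and Related Works}
\label{sec:problem}

\subsection{Ridge Regression with Sparse Outliers}

The observations are
\begin{equation}
\label{eq:model}
\bm{y}=\bm{X}\bth+\bm{u}+\bm{\eta},
\end{equation}
where $\bm{u}\neq\bm{0}$ is the sparse vector of outliers and $\bm{\eta}$ is the inlier
noise. The task is to find $\cT=\supp(\bm{u})$ from $\bm{y}$ and $\bm{X}$. Given a
regularization parameter $\lambda>0$, we put
\[
s=|\cT|,\qquad m=\min_{i\in\cT}|u_i|,\qquad g=\frac{\sigma^2}{\sigma^2+\lambda}.
\]

\subsection{Related Works}

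\noindent\textbf{The original analysis of KGARD}\\
The only earlier proof of Theorem~\ref{thm:main} that we know is the one in
\cite[Appendix~A]{kgard}. It treats the initial step through the singular value
decomposition of $\bm{X}$, bounding the norms of two diagonal matrices by $g$ and
$\sqrt{\lambda}/2$. For the later steps it applies the matrix inversion lemma to the
enlarged normal matrix. This expresses the residual through two auxiliary matrices,
$\bm{W}_{(k)}$ and $\bm{P}_{(k)}$, and a modified outlier vector, $\bm{u}_{(k)}$, and
three further norm estimates are needed to control them. We keep the last step of that
proof, the comparison of residuals on and off $\cT$, which is customary for OMP
\cite{tropp}. Everything before it is replaced by the three displays
\eqref{eq:test}--\eqref{eq:key}.

\medskip
\noindent\textbf{Greedy methods for linear models}\\
The unregularized predecessor of KGARD, called GARD, is analyzed in \cite{gard}, with
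and without inlier noise, in terms of principal angles between subspaces. Kallummil and
Kalyani \cite{kk} build on that guarantee to obtain a stopping rule that needs no noise
statistics. Wen et al.\ \cite{wen} prove support recovery for OMP under a sharp
restricted isometry condition and a lower bound on the smallest non-zero coefficient.
The hypothesis of our Theorem~\ref{thm:noise} has the same shape as theirs.

\medskip
\noindent\textbf{Case deletion and Tikhonov regularization}\\
Both ideas behind our proof are classical. First, giving an observation its own free
parameter amounts to deleting it; this is the mean shift model of regression
diagnostics \cite{cook}. Second, pairing an optimality condition with the error is the
usual way to obtain an energy estimate. Before any sample is selected, our bound
\eqref{eq:key} is a standard bias-plus-noise estimate for Tikhonov regularization
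(cf.\ \cite{engl}), and its two constants already appear in the initial step of
\cite{kgard}. Our contribution is to combine these ideas into a proof that covers all
iterations of KGARD at once. No result from these references is used in the proofs.

\section{The KGARD Algorithm}
\label{sec:kgard}

KGARD maintains a set $\cS\subseteq\{1,\dots,N\}$ of samples marked as outliers. For a
given $\cS$, it computes
\begin{equation}
\label{eq:ls}
(\hat{\bth},\hat{\bm{u}})=
\argmin_{\substack{\bm{\phi}\in\Real^{N+1},\ \bm{z}\in\Real^N\\
\supp(\bm{z})\subseteq\cS}}
\left\{\|\bm{y}-\bm{X}\bm{\phi}-\bm{z}\|^2+\lambda\|\bm{\phi}\|^2\right\},
\qquad
\bm{r}=\bm{y}-\bm{X}\hat{\bth}-\hat{\bm{u}},
\end{equation}
and then adds to $\cS$ an index at which the residual $\bm{r}$ is largest in absolute
value; see Algorithm~\ref{alg:kgard}.\footnote{Two penalties are introduced in
\cite{kgard}. The one in \eqref{eq:ls} is adopted there from the end of Section~4.1
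onwards, and it is the one for which the theorem is stated and proved.}

\begin{algorithm}[ht]
\caption{KGARD \cite{kgard}}
\label{alg:kgard}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bm{X}$, $\bm{y}$, $\lambda>0$, $\epsilon\ge0$
\State $\cS\gets\emptyset$; compute $\hat{\bth},\hat{\bm{u}},\bm{r}$ from \eqref{eq:ls}
\While{$\|\bm{r}\|>\epsilon$}
\State select $j\in\argmax_{i\notin\cS}|r_i|$
\State $\cS\gets\cS\cup\{j\}$; recompute $\hat{\bth},\hat{\bm{u}},\bm{r}$ from
\eqref{eq:ls}
\EndWhile
\State \textbf{Output:} $\hat{\bth}$, $\hat{\bm{u}}$, $\cS$
\end{algorithmic}
\end{algorithm}

The quadratic part of the cost, $\|\bm{X}\bm{\phi}+\bm{z}\|^2+\lambda\|\bm{\phi}\|^2$,
is positive definite, so the minimizer exists and is unique. Differentiating the cost
with respect to $z_i$, $i\in\cS$, and to $\bm{\phi}$ gives the \emph{normal equations}
\begin{equation}
\label{eq:normal}
r_i=0\quad(i\in\cS),\qquad\qquad \bm{X}^T\bm{r}=\lambda\hat{\bth}.
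\end{equation}

\section{Theoretical Analysis - Locating the Outliers}
\label{sec:theory}

We say that KGARD \emph{identifies all the outliers first} if every selection made
while $\cT\not\subseteq\cS$ belongs to $\cT$, however ties are broken. Since no index
is selected twice, it follows that $\cS=\cT$ after $s$ selections. As in \cite{kgard},
this property concerns the order of the selections. Their number is governed by
$\epsilon$, which is discussed in Remark~\ref{rem:stop}.

\begin{theorem}[Papageorgiou, Bouboulis and Theodoridis {\cite[Theorem~1]{kgard}}]
\label{thm:main}
Let $\bm{K}$ be a real square matrix, $\bm{X}=[\bm{K}\ \bm{1}]$ and
$\bm{y}=\bm{X}\bth+\bm{u}$. Assume that $\lambda>0$ is such that
\begin{equation}
\label{eq:gamma}
\gamma=\sqrt{\frac{m-\sqrt{2\lambda}\,\|\bth\|}
{2\|\bm{u}\|-m+\sqrt{2\lambda}\,\|\bth\|}}
\end{equation}
is real and $\sigma<\gamma\sqrt{\lambda}$. Then KGARD identifies all the outliers
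first.
\end{theorem}

Appendix~A contains the proof.

\begin{remark}
The statement in \cite{kgard} also asks that $\bm{K}$ have full rank. Our proof applies
to any real matrix $\bm{X}$. Moreover, the hypothesis of the theorem amounts to
$\sqrt{2\lambda}\,\|\bth\|+2g\|\bm{u}\|<m$, whereas the proof needs only
$\sqrt{\lambda}\,\|\bth\|+2g\|\bm{u}\|<m$.
\end{remark}

\begin{remark}
\label{rem:stop}
Under the hypothesis of Theorem~\ref{thm:main}, KGARD stops with exactly $\cS=\cT$ for
every $\epsilon$ in the non-empty interval $[\sqrt{\lambda}\,\|\bth\|/2,\ m/2]$. Indeed,
Appendix~A shows that $\|\bm{r}\|>m/2$ as long as an outlier remains unselected. Once
$\cS=\cT$, the vector $\bm{w}$ defined there equals $\bm{r}$ and is orthogonal to
$\bm{u}$. The terms containing $\bm{u}$ can then be dropped from \eqref{eq:energy} and
\eqref{eq:key}, which leaves $\|\bm{r}\|\le\sqrt{\lambda}\,\|\bth\|/2$.
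\end{remark}

The same estimate also handles inlier noise, a case that is not analyzed in
\cite{kgard}.

\begin{theorem}
\label{thm:noise}
Let $\bm{y}$ be given by \eqref{eq:model}. KGARD identifies all the outliers first if
\begin{equation}
\label{eq:noise}
\bigl(1-g\sqrt{2s}\bigr)\,m>
\sqrt{\lambda/2}\,\|\bth\|+\sqrt{2}\,g\|\bm{\eta}\|+2\|\bm{\eta}\|_\infty .
\end{equation}
\end{theorem}

Appendix~B contains the proof.

\begin{remark}
For $\bm{\eta}=\bm{0}$, condition \eqref{eq:noise} follows from the hypothesis of
Theorem~\ref{thm:main}, because $\sqrt{s}\,m\le\|\bm{u}\|$. Unlike that hypothesis, it
puts no upper limit on the size of the larger outliers.
\end{remark}

\section{Conclusions}
\label{sec:concl}

The identification theorem for KGARD follows from the normal equations, the
Cauchy--Schwarz inequality and the inequality of arithmetic and geometric means. The
residual vanishes on the selected samples, so these samples drop out of the one inner
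product that has to be computed. The later iterations therefore need no more work than
the first.

\appendix

\section*{Appendix A. Proof of Theorem~\ref{thm:main}}

\begin{proof}
The denominator in \eqref{eq:gamma} is positive, since $0<m\le\|\bm{u}\|$. Squaring
$\sigma<\gamma\sqrt{\lambda}$ and clearing this denominator gives
$2\sigma^2\|\bm{u}\|<(\sigma^2+\lambda)(m-\sqrt{2\lambda}\,\|\bth\|)$, that is,
\begin{equation}
\label{eq:hyp}
\sqrt{2\lambda}\,\|\bth\|+2g\|\bm{u}\|<m .
\end{equation}

Consider the fit \eqref{eq:ls} for any set $\cS$. Let $\bm{d}=\bth-\hat{\bth}$, and let
$\bm{w}$ be the vector $\bm{X}\bm{d}$ with its entries in $\cS$ replaced by zero. Then
$\|\bm{w}\|\le\sigma\|\bm{d}\|$ and, since $\hat{\bm{u}}$ is supported in $\cS$,
\begin{equation}
\label{eq:split}
r_i=u_i+w_i\qquad(i\notin\cS).
\end{equation}
Both $\bm{w}$ and $\bm{r}$ vanish on $\cS$, so \eqref{eq:split} and the normal
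equations \eqref{eq:normal} give
\begin{equation}
\label{eq:test}
\langle\bm{w},\bm{u}+\bm{w}\rangle
=\langle\bm{w},\bm{r}\rangle
=\langle\bm{X}\bm{d},\bm{r}\rangle
=\lambda\langle\bm{d},\hat{\bth}\rangle
=\lambda\langle\bm{d},\bth-\bm{d}\rangle .
\end{equation}
Rearranging and applying the Cauchy--Schwarz inequality, we get
\begin{equation}
\label{eq:energy}
E:=\|\bm{w}\|^2+\lambda\|\bm{d}\|^2
=\lambda\langle\bm{d},\bth\rangle-\langle\bm{w},\bm{u}\rangle
\le\lambda\|\bm{d}\|\,\|\bth\|+\|\bm{w}\|\,\|\bm{u}\| .
\end{equation}
We have $2\sqrt{\lambda}\,\|\bm{d}\|\,\|\bm{w}\|\le E$ by the inequality of arithmetic
and geometric means, and $\|\bm{w}\|^2\le gE$ because $\|\bm{w}\|\le\sigma\|\bm{d}\|$.
If $\bm{w}\neq\bm{0}$, multiplying \eqref{eq:energy} by $\|\bm{w}\|/E$ therefore yields
\begin{equation}
\label{eq:key}
\|\bm{w}\|
\le\frac{\lambda\|\bm{d}\|\,\|\bm{w}\|}{E}\,\|\bth\|+\frac{\|\bm{w}\|^2}{E}\,\|\bm{u}\|
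\le\frac{\sqrt{\lambda}}{2}\,\|\bth\|+g\|\bm{u}\| .
\end{equation}
The resulting bound on $\|\bm{w}\|$ holds trivially if $\bm{w}=\bm{0}$.

By \eqref{eq:hyp}, then, $\|\bm{w}\|<m/2$. So by \eqref{eq:split}, an index
$i\notin\cS$ has $|r_i|>m/2$ if $i\in\cT$, and $|r_i|<m/2$ if $i\notin\cT$. Hence KGARD
selects an outlier whenever an unselected one remains.
\end{proof}

\section*{Appendix B. Proof of Theorem~\ref{thm:noise}}

\begin{proof}
Suppose that $\cT\not\subseteq\cS$, and choose $i\in\cT\setminus\cS$ with $|u_i|$
largest. Define $\bm{d}$ and $\bm{w}$ as in Appendix~A, and let $\bm{v}$ be
$\bm{u}+\bm{\eta}$ with its entries in $\cS$ replaced by zero. Then \eqref{eq:split}
holds with $\bm{v}$ in place of $\bm{u}$. Since $\bm{u}$ enters
\eqref{eq:test}--\eqref{eq:key} only through \eqref{eq:split}, we obtain
\[
\|\bm{w}\|\le\frac{\sqrt{\lambda}}{2}\,\|\bth\|+g\|\bm{v}\|
\le\frac{\sqrt{\lambda}}{2}\,\|\bth\|+g\sqrt{s}\,|u_i|+g\|\bm{\eta}\| .
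\]
For any $j\notin\cT\cup\cS$ we have $|w_i|+|w_j|\le\sqrt{2}\,\|\bm{w}\|$, and so
\begin{align*}
|r_i|-|r_j|
&\ge|u_i|-\sqrt{2}\,\|\bm{w}\|-2\|\bm{\eta}\|_\infty\\
&\ge\bigl(1-g\sqrt{2s}\bigr)|u_i|-\sqrt{\lambda/2}\,\|\bth\|
-\sqrt{2}\,g\|\bm{\eta}\|-2\|\bm{\eta}\|_\infty .
\end{align*}
Condition \eqref{eq:noise} forces $1-g\sqrt{2s}>0$. As $|u_i|\ge m$, the last
expression is positive by \eqref{eq:noise}. Thus $j$ is not selected.
\end{proof}

\begin{thebibliography}{99}

\bibitem{mateos}
G.~Mateos and G.~B. Giannakis, ``Robust nonparametric regression via sparsity control
with application to load curve data cleansing,'' \emph{IEEE Trans. Signal Process.},
vol.~60, 2012.

\bibitem{mitra}
K.~Mitra, A.~Veeraraghavan, and R.~Chellappa, ``Robust RVM regression using sparse
outlier model,'' in \emph{Proc. IEEE Conf. Computer Vision and Pattern Recognition},
2010.

\bibitem{kgard}
G.~Papageorgiou, P.~Bouboulis, and S.~Theodoridis, ``Robust non-linear regression: A
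greedy approach employing kernels with application to image denoising,''
arXiv:1601.00595, 2016.

\bibitem{thesis}
G.~K. Papageorgiou, ``Robust algorithms for linear and nonlinear regression via sparse
modeling methods: Theory, algorithms and applications to image denoising,'' Ph.D.
thesis, National and Kapodistrian University of Athens, 2016.

\bibitem{pati}
Y.~C. Pati, R.~Rezaiifar, and P.~S. Krishnaprasad, ``Orthogonal matching pursuit:
Recursive function approximation with applications to wavelet decomposition,'' in
\emph{Proc. 27th Asilomar Conf. Signals, Systems and Computers}, 1993.

\bibitem{tropp}
J.~A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,''
\emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{gard}
G.~Papageorgiou, P.~Bouboulis, and S.~Theodoridis, ``Robust linear regression analysis
- A greedy approach,'' arXiv:1409.4279, 2014.

\bibitem{kk}
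S.~Kallummil and S.~Kalyani, ``Noise statistics oblivious GARD for robust regression
with sparse outliers,'' arXiv:1809.07222, 2018.

\bibitem{wen}
J.~Wen, Z.~Zhou, J.~Wang, X.~Tang, and Q.~Mo, ``A sharp condition for exact support
recovery with orthogonal matching pursuit,'' arXiv:1512.07248, 2015.

\bibitem{cook}
R.~D. Cook and S.~Weisberg, \emph{Residuals and Influence in Regression}. Chapman and
Hall, 1982.

\bibitem{engl}
H.~W. Engl, M.~Hanke, and A.~Neubauer, \emph{Regularization of Inverse Problems}.
Kluwer, 1996.

\end{thebibliography}

\end{document}
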